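# Intersection of a line with the independent set polytope of a matroid in Õ(n + r³) oracle calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm which computes exactly the point where a half-line $\{\lambda u \mid \lambda\ge 0\}$, with $u\ge 0$, leaves the independent set polytope of a matroid with $n$ elements and rank $r$. It is strongly polynomial and makes $O(n\log^5 n+r^3\log^2 n)$ calls to an independence oracle. On every input it is correct with probability at least $1/2$, and repetition makes the error probability arbitrarily small. For $2\le r\le n^{1/3}$, the number of calls is optimal up to logarithmic factors. The strength of a weighted matroid is computed with high probability within the same upper bound, up to logarithmic factors.

**Keywords:** Randomized algorithm, matroid polytope, independence oracle, strength, network flow.

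## 1 Introduction

Consider a matroid $\mathcal M$ on a set $E$ of $n\ge2$ elements, with rank function $\mathrm{rk}$, closure operator $\mathrm{cl}$ and rank $r=\mathrm{rk}(E)$. It is given by an oracle which decides in time $\gamma$ whether a set is independent. By a theorem of J. Edmonds [8], its independent set polytope is

$$P(\mathcal M)=\{x\in\mathbb R^E_+ \mid x(S)\le \mathrm{rk}(S)\text{ for all }S\subseteq E\}.$$

Given a nonzero vector $u\in\mathbb R_+^E$, we study the problem

$$(PL):\qquad \lambda_{\max}=\max\{\lambda \mid \lambda u\in P(\mathcal M)\}.$$

It contains the membership problem, since $u\in P(\mathcal M)$ if and only if $\lambda_{\max}\ge1$. Elements of weight zero can be deleted, and a loop of positive weight forces $\lambda_{\max}=0$. We therefore assume that $u>0$ and that there are no loops. Then $\lambda_{\max}=\min_{S\neq\emptyset}\mathrm{rk}(S)/u(S)$.

W.H. Cunningham [6] solved the membership problem in strongly polynomial time, and H. Narayanan [16] reduced the cost to $O(n^3r^2)$ calls. For $(PL)$, J. Fonlupt and A. Skoda [10] obtained the running time $O(n^8+\gamma n^7)$. Skoda [20] then proposed an algorithm which moves a simplex of vertices along the half-line, and analysed it under a hypothesis on its trajectory.

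**Theorem 1.1 (Skoda)** *Suppose that the events "the half-line crosses the current simplex far from its boundary" are independent and as likely as for a uniform point of the simplex. Then this algorithm takes on average at most $4n^5$ iterations and time $O(n^7+\gamma n^6)$.*

The best published bounds we know come from general submodular minimization. A. Ene and H.L. Nguyen [9] perform one minimization with $O(n^2\log n)$ function evaluations, here rank evaluations, and $\tilde O(n^3)$ other operations. The notation $\tilde O$ hides powers of $\log n$. For integer $u$, S. Gupta and A. Zhu [11] solve $(PL)$ with $O(n^2\log(n\|u\|_1))$ evaluations and a constant number of minimizations. A linear dependence on $n$ is known for approximate answers: K. Quanrud [19] tests membership within a factor $1+\varepsilon$ using $O(n+r\log n\log(r/\varepsilon)/\varepsilon^3)$ independence calls.

We obtain a nearly linear dependence on $n$ for the exact problem with arbitrary real weights. Arithmetic operations, comparisons and uniform random draws have unit cost.

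**Theorem 1.2** *There is a strongly polynomial randomized algorithm which makes*

$$O(n\log^5n+r^3\log^2n)$$

*independence calls and $\tilde O(n^2r^3)$ other operations, and returns a nonempty set $S$ with its rank. On every input, $\mathrm{rk}(S)/u(S)=\lambda_{\max}$ with probability at least $1/2$.*

*For $2\le r\le n/2$, any algorithm finding $\lambda_{\max}$ with this probability needs $\Omega(n)$ calls in the worst case.*

The returned ratio is never below $\lambda_{\max}$, so the best of $k$ runs is wrong with probability at most $2^{-k}$. This small probability of error replaces the hypothesis of Theorem 1.1, and the time is $\tilde O(n^5+\gamma n^3)$ for every rank. When $r\le n^{2/3-\varepsilon}$, we make polynomially fewer calls than [9, 11], to a weaker oracle. We claim no improvement on these two papers for larger ranks.

One motivation for $(PL)$ in [20] is the computation of the strength [7]:

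$$\sigma=\min\Big\{\frac{u(E\setminus S)}{r-\mathrm{rk}(S)}\ \Big|\ \mathrm{rk}(S)<r\Big\}.$$

For graphs with polynomially bounded capacities, an almost linear time algorithm is known [5]. For general matroids we prove:

**Theorem 1.3** *For arbitrary positive weights, the strength and a minimizing set can be found with probability at least $1-1/n$, using $\tilde O(n+r^3)$ independence calls and $\tilde O(n^2r^3)$ other operations.*

Section 2 reduces both upper bounds to one statement. In Section 3, a sample of $O(r^3)$ elements yields a base which probably contains a base of an optimal set. What remains is a flow problem on the fundamental circuits. Reading these circuits would cost about $nr$ calls, and Section 4 solves the flow problem while reading only part of them.

Several ingredients come from earlier work. Narayanan [16] used the integrality of the rank to pass from approximate to exact solutions. Sampling in matroids, and locating an optimum with a random member of a packing, are ideas of D. Karger [14, 15]. Our analysis of the sample combines Blackwell's approachability argument [2] with a second moment computation on Young diagrams like that of [17]. Section 4.2 is inspired by the cutting plane method for matchings of [3] and uses the quadratic potential of E. Hazan, A. Agarwal and S. Kale [12]. The digraph of Section 4.3 follows the abundant arcs of J. Orlin [18] and the implication graph of [13].

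## 2 Strength of a matroid

We treat three problems together and attach a *slope* $\rho^*$ to each.

- $(PL)$: maximize $u(S)/\mathrm{rk}(S)$ over $S\ne\emptyset$. The slope is $1/\lambda_{\max}$.
- $(ST)$: minimize $u(E\setminus S)/(r-\mathrm{rk}(S))$ over nonspanning $S$. The slope is $\sigma$.
- $(F)$: maximize $u(S)-\rho^*\mathrm{rk}(S)$ over all $S$, for a given slope $\rho^*>0$.

In each case, every optimal set maximizes $u(S)-\rho^*\mathrm{rk}(S)$ over all subsets of $E$. Since $u>0$, it is a flat. Sections 3 and 4 prove the following result.

**Theorem 2.1** *For each of the three problems, an algorithm with the cost stated in Theorem 1.2 returns a feasible flat and its rank. If $\rho^*\ge u(E)/(2r)$, this flat is optimal with probability at least $1/2$.*

For $(PL)$ we always have $\rho^*\ge u(E)/r$, so the upper bound of Theorem 1.2 follows. For the strength we first contract.

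**Lemma 2.1** *Let $S$ be optimal for $(ST)$. Then $S$ contains every element of weight greater than $\sigma$. For $\rho>\sigma$, it also contains every maximizer $T$ of $u(T)-\rho\,\mathrm{rk}(T)$.*

*Proof:* Adding an element of weight greater than $\sigma$ would increase $u(S)-\sigma\,\mathrm{rk}(S)$. Next, the optimality of $T$, submodularity and the optimality of $S$ give in turn

$$u(T\setminus S)\ge\rho\,[\mathrm{rk}(T)-\mathrm{rk}(T\cap S)]\ge\rho\,[\mathrm{rk}(S\cup T)-\mathrm{rk}(S)]\ge\frac\rho\sigma\,u(T\setminus S).$$

Hence $T\setminus S=\emptyset$. ∎

*Proof of Theorem 1.3:* Contracting a flat $T$ restricts $(ST)$ to the sets containing $T$, without changing their ratios. It creates no loops, and a call to the new oracle costs one call to the old one.

Let $b$ be the least weight in a base of maximum weight. Every nonspanning set misses an element of this base, and the elements heavier than $b$ do not span. Thus $b\le\sigma\le nb$. Contract the closure of $\{e\mid u_e>nb\}$. By Lemma 2.1 the strength is unchanged, and now $u(E)\le n^2\sigma$.

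We then perform at most $\lceil2\log_2n\rceil+1$ rounds, where $E$ and $r$ refer to the current matroid. In each round, run the algorithm for $(ST)$ and record its answer. Then run it for $(F)$ with slope $\rho=u(E)/(2r)$ and contract the resulting flat $T$, or stop if $T=E$. Each run is repeated $O(\log n)$ times and the best answer is kept. With probability at least $1-1/n$, every problem satisfying the hypothesis of Theorem 2.1 is solved correctly.

If $\sigma\ge\rho$, the recorded answer is optimal. Otherwise Lemma 2.1 shows that $T\neq E$ and that the contraction preserves $\sigma$. Comparing $T$ with $E$ then gives $u(E\setminus T)\le\rho r=u(E)/2$. This second case requires $u(E)>2\sigma$, so it cannot occur in every round. We return the best recorded answer, together with the elements contracted before it was found. ∎

## 3 Algorithm using a random base

### 3.1 Definition of an auxiliary hypergraph

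Let $B$ be a base. For $e\in E$, let $C(e)$ be the smallest subset of $B$ spanning $e$. For $Y\subseteq B$, put

$$u_C(Y)=\sum_{e:\,C(e)\subseteq Y}u_e=u(\mathrm{cl}(Y)).$$

Replacing $u(S)$ by $u_C(Y)$ and $\mathrm{rk}(S)$ by $|Y|$ turns each of our problems into a *hypergraph problem* on the subsets of $B$.

We say that $B$ is *tight* for $S$ if $|B\cap S|=\mathrm{rk}(S)$. If $B$ is tight for an optimal flat $S$, then $S=\mathrm{cl}(B\cap S)$. In that case $\mathrm{cl}(Y)$ is optimal for the matroid whenever $Y$ is optimal for the hypergraph.

A *probe* receives an element $e$ and an ordering of $B$, and returns the first member of $C(e)$. For $e\notin B$ and $A\subseteq B$, the set $(B\setminus A)+e$ is independent exactly when $A$ meets $C(e)$. Binary search, as in [4], therefore implements a probe with $O(\log n)$ calls.

### 3.2 Probabilistic construction of a tight base

Start with empty sets $I_1,I_2,\dots$ and make $m=200r^3$ independent draws from $E$ with distribution $p=u/u(E)$. Put each drawn element into the first $I_j$ which does not span it. At the end, choose $j$ uniformly in $\{1,\dots,100r^2\}$ and extend $I_j$ to a base $B$.

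Insertions preserve the inclusions $\mathrm{cl}(I_1)\supseteq\mathrm{cl}(I_2)\supseteq\cdots$. The receiving set can thus be found by binary search, and the construction takes $O(n+r^3\log n)$ calls.

**Proposition 3.1** *Let $S$ maximize $u(S)-\rho^*\mathrm{rk}(S)$, where $\rho^*\ge u(E)/(2r)$. Then $B$ is tight for $S$ with probability at least $3/4$.*

*Proof:* Put $\mu=\rho^*/u(E)$ and $\beta=p(S)-\mu\,\mathrm{rk}(S)\ge0$. Let $\varphi(0)=0$ and $\varphi(i)=\min(1,\beta+\mu i)$ for $1\le i\le r$. Then $p(A)\le\varphi(\mathrm{rk}(A))$ for all $A\subseteq E$, and $\varphi(r)=1$.

The numbers $q_i=\varphi(i)-\varphi(i-1)$ form a probability vector $q$, with $q_1\le\beta+\mu$ and $q_i\le\mu$ for $i\ge2$. Let $\Pi$ be the convex hull of the permutations of $q$. Writing $t_+=\max(t,0)$, convexity gives

$$\sum_i(y_i-\mu)_+\le\beta\qquad(y\in\Pi).\tag{1}$$

After $t$ draws, let $x_i=|\{j : |I_j|\ge i\}|$, so that $x_1\ge\dots\ge x_r$. The next draw adds a unit vector $\xi$ to $x$. Suppose $x_i>x_{i+1}$ and put $k=x_i$. Then $|I_k|=i$, and $\xi$ increases one of the first $i$ coordinates exactly when the drawn element lies in $\mathrm{cl}(I_k)$. Conditionally on the past, we get

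$$\mathbb E[\xi_1+\dots+\xi_i]\le q_1+\dots+q_i\qquad\text{whenever }x_i>x_{i+1}.\tag{2}$$

Let $y$ be the Euclidean projection of $x$ on $t\Pi$, and let $\theta=x-y$. The map $x\mapsto\theta$ is the gradient of the convex function $\frac12\mathrm{dist}(x,t\Pi)^2$, and it commutes with permutations. Apply its monotonicity to $x$ and to $x$ with two coordinates exchanged. This shows that $\theta_i\ge\theta_{i+1}$ if $x_i>x_{i+1}$, while symmetry gives $\theta_i=\theta_{i+1}$ if $x_i=x_{i+1}$.

Since $\xi$ and $q$ both have sum 1, summation by parts and (2) yield $\mathbb E\langle\theta,\xi-q\rangle\le0$. Moreover $y+q\in(t+1)\Pi$ and $\|\xi-q\|^2\le2$. Hence

$$\mathbb E\,\mathrm{dist}(x+\xi,(t+1)\Pi)^2\le\mathbb E\|\theta+\xi-q\|^2\le\|\theta\|^2+2 .$$

By induction, the final vector satisfies $\mathbb E\,\mathrm{dist}(x,m\Pi)^2\le2m$.

Let $h=\lfloor m\mu\rfloor\ge100r^2$. By (1), the number of draws placed after $I_h$ is

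$$\sum_i(x_i-h)_+\le r+m\beta+\sqrt r\,\mathrm{dist}(x,m\Pi).$$

Its expectation is at most $m\beta+21r^2$. The expected number of draws in $S$ is $m\beta+m\mu\,\mathrm{rk}(S)$. Subtracting gives

$$\mathbb E\sum_{j\le h}\big(\mathrm{rk}(S)-|I_j\cap S|\big)\le21r^2 .$$

All the terms are nonnegative integers. The term of the chosen index is therefore nonzero with probability at most $21/100$. When it is zero, $B$ is tight for $S$. ∎

## 4 Algorithm based on partial knowledge of the circuits

We now fix a base $B$ and call its members *vertices*.

**Proposition 4.1** *Each of the three hypergraph problems can be solved with probability at least $3/4$, using $O(n\log^4n+r^3\log n)$ probes and $\tilde O(n^2r^3)$ operations.*

In this section, $Y^*$ is a fixed optimal set and $\rho^*$ is the slope of the hypergraph problem. For every element we store a nonempty set $D(e)\subseteq C(e)$, which only grows. We define $u_D$ in the same way as $u_C$.

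All elements are initially *open*, and only open elements are probed. To *settle* $e$, we replace both $C(e)$ and $D(e)$ by an explicit set $R\subseteq B$ such that

$$C(e)\subseteq R,\qquad\text{and}\qquad C(e)\subseteq Y^*\ \Rightarrow\ R\subseteq Y^*.\tag{3}$$

This preserves $u_C(Y^*)$ and increases no $u_C(Y)$. So $Y^*$ stays optimal, the slope is unchanged, and every new optimal set was optimal before. Once all elements are settled, the problem is explicit.

### 4.1 Assignments and preliminary results

For $\rho\ge0$ and $X\in\{C,D\}$, let

$$F_X(\rho)=\max_{Y\subseteq B}\big(u_X(Y)-\rho|Y|\big).$$

An *assignment* is a family $z_{ea}\ge0$, supported on the pairs with $a\in D(e)$, such that $\sum_az_{ea}=u_e$ for each $e$. The *load* of $a$ is $z(a)=\sum_ez_{ea}$. The *overload* of $z$ is $\mathrm{ov}(z,\rho)=\sum_a(z(a)-\rho)_+$. Put

$$\Psi_X(Y)=\sum_{a\notin Y}(z(a)-\rho)_++\sum_{a\in Y}(\rho-z(a))_++\sum_{e:\,X(e)\not\subseteq Y}\ \sum_{a\in Y}z_{ea}.$$

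The total load of $Y$ is $u_X(Y)$ plus the last sum. Therefore

$$\Psi_X(Y)=\mathrm{ov}(z,\rho)-\big(u_X(Y)-\rho|Y|\big).\tag{4}$$

We use the following result of [1]. In a bipartite network with $M$ arcs and $n_1$ nodes on its smaller side, a maximum flow can be found in $O(n_1M+n_1^3)$ operations.

**Lemma 4.1** *From any assignment $z$, one can compute in $O(nr^2)$ operations an assignment $z'$ with $\mathrm{ov}(z',\rho)=F_D(\rho)$ such that, for all $a\in B$ and $A\subseteq E$,*

$$\sum_{e\in A}(z'_{ea}-z_{ea})\le\mathrm{ov}(z,\rho)-\mathrm{ov}(z',\rho).\tag{5}$$

*Proof:* Take a source $s$, a sink $t$, and disjoint copies of $B$ and $E$. Give the arcs $(s,a)$, $(a,t)$ and $(a,e)$ the capacities $(z(a)-\rho)_+$, $(\rho-z(a))_+$ and $z_{ea}$. For $a\in D(e)$, add an arc $(e,a)$ of infinite capacity.

The minimum cut has capacity $\min_Y\Psi_D(Y)=\mathrm{ov}(z,\rho)-F_D(\rho)$. Compute a maximum flow, decompose it, and discard the cycles. This takes $O(nr^2)$ operations, since every simple path or cycle has $O(r)$ arcs. For the remaining flow $f$, set $z'_{ea}=z_{ea}+f(e,a)-f(a,e)$. The overload falls by the value of $f$. Each path enters $a$ at most once, which proves (5). ∎

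The minimum cut also solves $(F)$ for the family $D$. The discrete Newton method then solves $(PL)$ or $(ST)$ for $D$ with $O(r)$ flows, because the cardinalities of its successive sets are strictly monotone. None of this uses probes.

### 4.2 Control of the error

Fix a sufficiently large absolute constant $c$, and put $L=\lceil c\ln n\rceil$ and $K=rL$. Let $U$ be the largest weight of an open element. An open element is *active* if its weight is at least $U/n$. Let $n'$ be the number of active elements and put $W=(n'+1)U$. The open elements weigh at most $W$ in total, so

$$0\le u_D(Y)-u_C(Y)\le W\qquad(Y\subseteq B).\tag{6}$$

We shall reduce the error $F_D(\rho)-F_C(\rho)$ to $KU$ with few probes per active element. The next lemma chooses the orderings for these probes.

**Lemma 4.2** *Let $g_1,\dots,g_N$ be affine functions on $\mathbb R^B$, with $\|\nabla g_t\|^2\le2$ and $|g_t|\le1$ on $[0,1]^B$. Put*

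$$Q_t(w)=\|w\|^2+\sum_{i\le t}\big(g_i(w)+g_i(w)^2\big),$$

*and let $w_t$ minimize $Q_{t-1}$. If $s_t=g_t(w_t)\ge0$ for all $t$, then every $w\in[0,1]^B$ satisfies*

$$\sum_ts_t\le6\sum_tg_t(w)_++3r+r\ln(1+2N).$$

*Proof:* Let $A_t=I+\sum_{i\le t}\nabla g_i\nabla g_i^{\mathsf T}$ and $\kappa_t=\nabla g_t^{\mathsf T}A_{t-1}^{-1}\nabla g_t\le2$. We have

$$Q_t(w)=\min Q_{t-1}+(w-w_t)^{\mathsf T}A_{t-1}(w-w_t)+\big(g_t(w)+\tfrac12\big)^2-\tfrac14 .$$

Minimizing over $w$ gives

$$\min Q_t-\min Q_{t-1}=\frac{(s_t+\frac12)^2}{1+\kappa_t}-\frac14\ge\frac{s_t}3-\frac14\ln(1+\kappa_t).$$

Now $\prod_t(1+\kappa_t)=\det A_N\le(1+2N)^r$. On the cube we also have $Q_N(w)\le r+2\sum_tg_t(w)_+$. Summing over $t$ proves the lemma. ∎

**Lemma 4.3** *For a given $\rho\ge0$, one can enlarge the sets $D(e)$ so that $F_D(\rho)-F_C(\rho)\le KU$, except with probability $n^{-10}$. This takes an expected $O(n'\log^2n)$ probes and $\tilde O(n'nr^3)$ operations.*

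*Proof:* We describe one *pass*. Let $\Gamma=F_D(\rho)-F_C(\rho)\le W$ be the error at its start. Compute a temporary assignment $z$ of overload $F_D(\rho)$. By (4), $\Psi_C(Y)\ge\Gamma$ for all $Y$.

Form a list $\psi_1,\dots,\psi_N$ of nonnegative functions on $\mathbb R^B$. Each active element $e$ contributes

$$\frac1U\sum_az_{ea}\Big(w_a-\min_{b\in C(e)}w_b\Big).\tag{7}$$

Each pair $(\phi,k)$ in the following table contributes $n'+1$ copies of $\min(1,k/W)\,\phi$.

| $\phi(w)$ | $k$ | range |
|---|---|---|
| $(1-w_a)_+$ | $(z(a)-\rho)_+$ | $a\in B$ |
| $(w_a)_+$ | $(\rho-z(a))_+$ | $a\in B$ |
| $w_a-\min_{b\in C(e)}w_b$ | $z_{ea}$ | $e$ settled, $a\in C(e)$ |

Thus $N=O(n'nr)$. Each $\psi_j$ is a maximum of affine pieces satisfying the bounds of Lemma 4.2. We claim that

$$\sum_j\min(1,\psi_j(w))\ge\Gamma/U-1\qquad(w\in\mathbb R^B).\tag{8}$$

First let $w$ be the indicator vector $\chi_Y$ of a set. If some pair has $k>W$ and $\phi(w)=1$, then $U\sum_j\psi_j(w)\ge W\ge\Gamma$. Otherwise $U\sum_j\psi_j(w)$ equals $\Psi_C(Y)$ without the contribution of the inactive open elements, which is at most $U$.

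On the cube, $\psi_j(w)$ is at most 1 and is the average over $\tau\in(0,1)$ of its values at the indicator vectors of $\{a\mid w_a\ge\tau\}$. So (8) holds on the cube. Finally, truncating the coordinates of $w$ to $[0,1]$ increases no $\psi_j$. This proves (8).

For $t=1,\dots,N$, compute $w_t$ as in Lemma 4.2 and draw $j$ uniformly and independently. Let $g_t$ be a piece of $\psi_j$ with $g_t(w_t)=\psi_j(w_t)$. For a function of type (7), one probe finds a vertex $b\in C(e)$ where $w_t$ is least, and we add $b$ to $D(e)$. The other functions are explicit. The pass uses $n'$ probes in expectation, and each step takes $\tilde O(r^2)$ operations by rank-one updates of $A_t^{-1}$.

Suppose that $\Gamma>KU$. By (8), the variable $v_t=\min(1,s_t)$ has conditional mean at least $\Gamma/(2UN)$. Using $e^{-v}\le1-(1-e^{-1})v$ on $[0,1]$ and Markov's inequality for $\exp(-\sum_t v_t)$, we obtain

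$$\Pr\Big[\sum_ts_t<\frac\Gamma{4U}\Big]\le e^{-\Gamma/(16U)}\le e^{-L/16}.$$

Also, some index is drawn more than $L$ times with probability at most $N/L!$. Assume that neither event occurs, and let $D'$ be the family after the pass.

A piece of (7) which uses the vertex $b$ is positive at $\chi_Y$ only if $b\notin Y$, and then $D'(e)\not\subseteq Y$. Comparing term by term, we get

$$U\sum_tg_t(\chi_Y)_+\le L\,\Psi_{D'}(Y)\qquad(Y\subseteq B).$$

For large $c$ we have $3r+r\ln(1+2N)\le K/8\le\Gamma/(8U)$. Lemma 4.2 then gives $\Psi_{D'}(Y)\ge\Gamma/(48L)$ for every $Y$. By (4), the new error is at most $(1-\frac1{48L})\Gamma$.

The error never increases and starts at most at $(n+1)U$. Hence $\lceil48L\ln(n+1)\rceil$ passes suffice. For large $c$, their total failure probability is at most $n^{-10}$. ∎

### 4.3 Description of the algorithm

To treat the three problems together, we define a function $\ell$ and the *admissible* values of $\rho$.

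| problem | $\ell(\rho)$ | admissible values | initial value |
|---|---|---|---|
| $(PL)$ | $0$ | $0\le\rho\le\rho^*$ | $0$ |
| $(ST)$ | $u(E)-\rho r$ | $\rho\ge\rho^*$ | $u(E)/r$ |
| $(F)$ | $F_C(\rho^*)$ | $\rho=\rho^*$ | $\rho^*$ |

In the last line, $\ell$ is used only in the analysis. Every admissible $\rho$ satisfies $u_C(Y^*)-\rho|Y^*|\ge\ell(\rho)$. By (4), the *defect* $\delta=\mathrm{ov}(z,\rho)-\ell(\rho)$ therefore satisfies

$$0\le\Psi_C(Y^*)\le\delta.\tag{9}$$

The defect equals $\sum_a(z(a)-\rho)_+$ for $(PL)$ and $\sum_a(\rho-z(a))_+$ for $(ST)$. So it does not increase when an admissible $\rho$ moves towards $\rho^*$. Write $h_X=F_X-\ell$. Then $h_D(\rho)$ is the least possible defect.

**Lemma 4.4** *Given an admissible value, at most $\lceil\log_2(n+1)\rceil$ successful applications of Lemma 4.3 yield an admissible $\rho$, at least as close to $\rho^*$, with $h_D(\rho)\le2KU$.*

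*Proof:* For $(F)$, one application suffices. For the other two problems, $h_D$ is $r$-Lipschitz, and every $\rho\ge0$ with $h_C(\rho)>0$ is admissible.

Compute the slope $\rho_2$ for the explicit family $D$, so that $h_D(\rho_2)=0$. By (6), $|\rho_2-\rho^*|\le W$. Hence $\rho_1=(\rho_2-W)_+$ is admissible for $(PL)$, and $\rho_1=\rho_2+W$ is admissible for $(ST)$.

While $|\rho_1-\rho_2|>U$, apply Lemma 4.3 at the midpoint $\bar\rho$. If then $h_D(\bar\rho)\le KU$, replace $\rho_2$ by $\bar\rho$. Otherwise $h_C(\bar\rho)>0$, and we replace $\rho_1$ by $\bar\rho$.

Enlarging $D$ never increases $h_D$. At the end, $\rho_1$ is therefore admissible and $h_D(\rho_1)\le(K+r)U\le2KU$. Among $\rho_1$ and the given value, return the larger for $(PL)$ and the smaller for $(ST)$. ∎

For the current assignment, the *auxiliary digraph* $G$ has vertex set $B$. It contains the arc $(a,b)$ when

$$\sum_{e:\,b\in D(e)}z_{ea}>2KU.\tag{10}$$

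**Algorithm**

*Step 0:* Probe each element once to initialize $D(e)$. Choose any assignment $z$ and the initial value of $\rho$.

*Step 1:* If no element is open, go to Step 4. Otherwise update $U$, and update $\rho$ by Lemma 4.4. The assignment $z$ is left unchanged.

*Step 2:* Update $z$ by Lemma 4.1. Now $\delta\le2KU$.

*Step 3:* Treat each open element $e$ with $u_e>U/2$ in turn, as follows.

- Rebuild $G$. Order $B$ so that $a$ precedes $b$ whenever $a$ reaches $b$ but $b$ does not reach $a$.
- Start with $R=\emptyset$. While $C(e)\not\subseteq R$, take the first vertex $b$ of $C(e)\setminus R$ and call it a *generator* of $e$. Add $b$ and all vertices reachable from it to $R$.
- Settle $e$ with the set $R$.

Then return to Step 1.

*Step 4:* Solve the explicit problem.

Each test in the inner loop of Step 3 is one probe, with $R$ moved to the end of the ordering.

This step respects (3). Indeed, if $a\in Y^*$ and $b\notin Y^*$, the sum in (10) is at most $\Psi_C(Y^*)$, which is at most $2KU$ by (9). Thus no arc of $G$ leaves $Y^*$. The algorithm is therefore correct whenever all applications of Lemma 4.3 succeed.

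### 4.4 Control of the number of calls

Let $t_e$ be the number of generators of $e$. Settling $e$ costs $t_e+1$ probes.

**Lemma 4.5** *If all applications of Lemma 4.3 succeed, then $\sum_e(t_e-1)\le(8K+2)r^2$.*

*Proof:* Let $b$ and $b'$ be generators of $e$, with $b$ found first. Then $b$ does not reach $b'$, by construction. Nor does $b'$ reach $b$, since it would then precede $b$ in the ordering. Every vertex of $R$ is reachable from a generator, so it reaches at most one generator.

Let $A_{ab}$ be the set of elements $e$ such that $b$ is a generator of $e$ and is not reachable from $a$ in the digraph used for $e$. For each $a$ in the final set $C(e)$, there are at least $t_e-1$ vertices $b$ with $e\in A_{ab}$. Let $z^\infty$ be the last assignment computed in Step 2. Averaging over $a$ with the weights $z^\infty_{ea}/u_e$ gives

$$\sum_e(t_e-1)\le\sum_{a,b}\ \sum_{e\in A_{ab}}\frac{z^\infty_{ea}}{u_e}.\tag{11}$$

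Fix a nonempty $A_{ab}$, and consider $U$ and $z$ just before its last member is settled. All its other members already have $b\in D(e)$, and $(a,b)$ is not an arc. Hence

$$\sum_{e\in A_{ab}}z_{ea}\le2KU+U.$$

At that moment $\delta\le2KU$. Afterwards $\delta$ remains nonnegative, and changes of $\rho$ do not increase it. By (5), each later execution of Step 2 increases the displayed sum by at most the decrease of $\delta$. Therefore

$$\sum_{e\in A_{ab}}z^\infty_{ea}\le(4K+1)U.$$

Every member of $A_{ab}$ has weight greater than $U/2$. So each of the $r^2$ inner sums in (11) is at most $8K+2$. ∎

*Proof of Proposition 4.1:* Call one execution of Steps 1 to 3 a *phase*. Each phase settles at least one element, so there are at most $n$ phases. All applications of Lemma 4.3 thus succeed with probability at least $7/8$.

The value $U$ at least halves from one phase to the next, and $e$ is active only while $u_e\le U\le nu_e$. The sum of the numbers $n'$ over all phases is therefore $O(n\log n)$, whatever the weights. By Lemmas 4.3 and 4.4, Step 1 uses an expected total of $O(n\log^4n)$ probes. By Markov's inequality, it stays within eight times its expectation with probability at least $7/8$. When Lemma 4.5 applies, Steps 0 and 3 use $O(n+r^3\log n)$ probes.

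If either budget is exceeded, we stop and return any feasible set. The success probability is at least $3/4$.

The passes take $\tilde O(n^2r^3)$ operations in total. Outside them, each phase needs $O(r)$ flows and each settlement needs $O(nr^2)$ operations. These fit within the same bound. ∎

*Proof of Theorem 2.1:* Construct $B$ as in Section 3.2, obtain $Y$ by Proposition 4.1, and return $\mathrm{cl}(Y)$, whose rank is $|Y|$. Computing the closure takes at most $n$ calls. Under the hypothesis on the slope, the success probability is at least $(3/4)^2>1/2$. Since a probe costs $O(\log n)$ calls, the cost is as stated.

It remains to bound the size of the numbers when $u$ is rational. Scale $u$ to integers. Apart from a slope given in $(F)$, thresholds and assignments involve only additions, subtractions, $O(n\log n)$ halvings, and quotients of sums of weights by integers at most $r$. They therefore have polynomial size and a common denominator of polynomial size. Within a pass, the coefficients of the $g_t$ come from a fixed list built from these numbers. Hence $A_t^{-1}$ and $w_t$ also have polynomial size, and the algorithm is strongly polynomial. ∎

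### 4.5 Case of two parallel classes

We finish with the lower bound of Theorem 1.2. Give the $i$-th element the weight $1+2^{-i}$. Make $r-2$ fixed elements coloops, and split the remaining $n-r+2$ elements into two nonempty parallel classes $A$ and $A'$ with $|A|>|A'|$.

This matroid has rank $r$, and $\lambda_{\max}=1/u(A)$. The value $u(A)$ determines $A$, and there are $2^{\Omega(n)}$ choices of $A$. Some choice of the random draws makes the algorithm correct on at least half of these instances. The resulting binary decision tree has $2^{\Omega(n)}$ leaves, so its depth is $\Omega(n)$. ∎

## 5 Conclusion

For $2\le r\le n^{1/3}$, the exact solution of $(PL)$ with real weights requires $n$ independence calls up to logarithmic factors, when a small probability of error is allowed. The term $r^3$ arises twice, in the size of the sample and in the number of generators. Both would have to be reduced to extend this range. Our algorithm also gives no certificate that the returned point belongs to $P(\mathcal M)$, and we do not know whether the same bound can be reached without any probability of error.
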